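# The Price of Not Knowing a Safe Policy in Constrained MDPs with Independent or Convex Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Markov decision processes (CMDPs) can be learned with bounded constraint violation even when no safe policy is known. For the Safe PSRL algorithm of Kalagarla, Jain and Nuzzo, the stated bound is $\tilde O(H^4S^2A/\Delta^2)$ for $S$ states, $A$ actions, horizon $H$ and Slater gap $\Delta$. We study how small this constant can be for the priors commonly used in posterior sampling.

For priors with independent transition rows, we prove a lower bound of $\Omega(H^2S\min\{A,H\}/\Delta)$. It is tight up to logarithms when $A\le H$ and $\Delta$ is small. The growth in $A$ does stop: a cutting-plane algorithm has violation $\tilde O(S^3H^5/\Delta)$ for any number of actions. For priors with convex support, such as Dirichlet priors, the violation is only logarithmic in $1/\Delta$, and we show that this logarithm is necessary. Both improvements keep the reward regret rate of Safe PSRL, and no tuning of Safe PSRL achieves either.

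## 1. Introduction

A CMDP asks an agent to maximize its expected reward while keeping an expected cost below a threshold $\tau$ (Altman, 1999). When the transition probabilities are unknown, the agent may break the constraint as it learns. Many algorithms avoid this by falling back on a safe policy supplied in advance.

Kalagarla, Jain and Nuzzo (2023) use a weaker assumption. Each model in the support of the prior has some policy of cost at most $c_0<\tau$, and that policy may depend on the model. Write $\Delta=\tau-c_0$. Their Theorem 1 states that Safe PSRL has Bayesian reward regret $\tilde O(H^{2.5}S\sqrt{AK}/\Delta)$ over $K$ episodes, and violation $\tilde O(H^4S^2A/\Delta^2)$ uniformly in $K$.

In this paper, we ask how far the violation constant can be reduced. The usual obstruction is one safe action hidden among $A$ candidates, which forces violation $\Omega(A/\Delta)$. That prior has two special features. Its actions are correlated, since exactly one is safe. Also, the average of its models has no safe policy. The independent Dirichlet priors in Remark 2 of Kalagarla et al. have neither feature. We show that the first feature is responsible for the unlimited growth in $A$, and the second for the factor $1/\Delta$.

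Our contributions are as follows.

(i) For independent priors, we construct instances on which every algorithm has violation $\Omega(H^2S\min\{A,H\}/\Delta)$. We also give an algorithm whose violation bound does not depend on $A$ at all.

(ii) For convex priors with $d$ unknown transition probabilities, we prove an upper bound $O(H^2d\log(2H^3/\Delta))$ and a lower bound $\Omega(d\log(1/\Delta))$.

(iii) We give an independent, convex prior on which zero violation is possible, yet Safe PSRL has violation $\Omega(A/\Delta)$ for every choice of its parameters.

## 2. Related Work

Liu et al. (2021) obtained bounded violation without a safe policy through optimism, and Kalagarla et al. (2023) through posterior sampling. Stradi et al. (2025) bound the stronger, cancellation-free violation by $\tilde O(\Delta^{-4})$, suppressing other parameters. Their lower bound, and the recent one of Zuo and Stradi (2026), concern reward regret. Liu, Li and Yang (2025) give near-optimal sample complexity for returning a feasible policy. To our knowledge, all earlier bounded-violation guarantees for tabular CMDPs without a safe policy grow polynomially in both $A$ and $1/\Delta$.

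Meeting a known threshold is also the goal of satisficing (Michel et al., 2023; Feng et al., 2024). Russo and Van Roy (2022) obtain bounds free of the number of arms when each arm is good with a fixed prior probability. Our action-free bound uses only the support of the prior.

Products of sets of transition rows are the rectangular uncertainty sets of robust MDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005). Our main lower bound uses the failure of robust minimax equality when a finite-horizon kernel must be stationary.

Our algorithm builds on the center-of-gravity method and Grünbaum's (1960) inequality. Running cutting planes on an infeasible dual to select a few primal variables is an idea used by Papadimitriou and Roughgarden (2008). The difficulty here is that the cuts are unknown, and learning them causes violation. Sub-stochastic lower confidence models appear in Ashok et al. (2019), and saving budget before exploring appears in Wu et al. (2016). For convex priors, we combine the information accounting of Russo and Van Roy (2016) with a Hellinger estimate of the kind used by Foster et al. (2021).

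## 3. Preliminaries

### 3.1 Notation

We write $z=(s,a)$ for a state-action pair, $p_z=p(\cdot\mid s,a)$ for its transition row, and $p_zv=\sum_{s'}p_z(s')v(s')$. The coordinatewise positive part of $v$ is $v^+$. The squared Hellinger distance is $\mathsf D(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It satisfies $\mathrm{TV}^2\le\mathsf D\le\mathrm{KL}$.

The letter $C$ and the symbols $O,\Omega$ refer to absolute constants, and $\tilde O$ also hides logarithms. No violation bound below hides a dependence on $K$.

### 3.2 Finite-Horizon Constrained MDPs

Each episode starts at a fixed state $s_1$ and lasts $H$ steps. The rewards $r_h(z)$ and costs $c_h(z)$ lie in $[0,1]$ and may depend on the step $h$. The kernel $p$ does not depend on $h$.

For a randomized Markov policy $\pi$, let $V^\pi(g,p)$ be the expected sum of $g$ over an episode. The optimal policy $\pi^*$ maximizes $V^\pi(r,p)$ subject to $V^\pi(c,p)\le\tau$, where $\tau\le H$. All value vectors vanish at step $H+1$.

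## 4. The Learning Problem

We use the model of Kalagarla et al. (2023). The kernel is drawn from a prior $\mu$ with support $\mathcal P$. The learner knows $r,c,\tau,c_0$ and $\mu$.

**Assumption 1.** Every $p\in\mathcal P$ satisfies $\min_\pi V^\pi(c,p)\le c_0=\tau-\Delta$, where $\Delta>0$.

The learner plays a Markov policy $\pi_k$ in episode $k$. Its reward regret and constraint violation are

$$\mathfrak{BR}(K;r)=\mathbb E\sum_{k=1}^K\big(V^{\pi^*}(r,p)-V^{\pi_k}(r,p)\big),\qquad \mathfrak{BR}(K;c)=\mathbb E\sum_{k=1}^K\big(V^{\pi_k}(c,p)-\tau\big).$$

We study $\sup_K\mathfrak{BR}(K;c)$ for two classes of priors.

1. A prior is **independent** if the rows $p_z$ are independent. Then $\mathcal P=\prod_z\mathcal P_z$.
2. A prior is **convex** if Assumption 1 holds on the convex hull of $\mathcal P$. This is automatic when $\mathcal P$ is convex, for example when the rows are independent and each is either known or Dirichlet on a set of successors.

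Let $d\le S^2A$ be the number of entries $p_z(s')$ that are not constant on $\mathcal P$.

## 5. The Lower Bounds

All priors in this section satisfy Assumption 1 with gap $\Delta$. The first two theorems apply to every algorithm, whatever its reward regret.

**Theorem 1.** Let $S\ge4$, $A\ge2$, $H\ge5$ and $0<\Delta\le H/20000$. There are a CMDP with an independent prior and an integer $K$ such that every algorithm has

$$\mathfrak{BR}(K;c)=\Omega\!\left(\frac{H^2S\min\{A,H\}}{\Delta}\right).$$

**Theorem 2.** Let $m\ge1$ and $0<\Delta\le1$. There is a CMDP with $H=5$, $S=3m+2$, $A=\lceil\Delta^{-1/2}\rceil+1$ and $d=2m$, whose unknown rows are independent Dirichlet$(1,1)$, such that every algorithm has

$$\mathfrak{BR}(\lceil m/\Delta\rceil;c)\ge\frac m{216}\log\frac1\Delta-4m.$$

**Theorem 3.** Let $A\ge33$ and $0<\Delta\le1/100$. There is a CMDP with $S=3$, $H=2$ and an independent convex prior with two properties.

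- A single policy has cost $c_0$ in every model.
- If an algorithm always draws $\hat p_k$ from the posterior and maximizes $V^\pi(r-\lambda_kc,\hat p_k)$ for some $\lambda_k\ge0$, then $\sup_K\mathfrak{BR}(K;c)=\Omega(A/\Delta)$.

Theorem 3 covers Safe PSRL with any schedules $(\epsilon_k,\eta_k)$.

**Remark 1.** Stationarity is essential in Theorem 1. Suppose instead that each step had its own independent rows, and define

$$U_h(s)=\min_a\max_{\rho\in\mathcal P_{h,s,a}}\big(c_h(s,a)+\rho U_{h+1}\big).$$

The maximizing rows form a model with optimal cost $U_1(s_1)$, so $U_1(s_1)\le c_0$. The minimizing actions then form a policy that is safe in every model. Thus, for independent priors, the stationary model is the harder one, although it has fewer parameters.

## 6. The Safe-Cut Algorithm

We now describe a routine, Safe-Cut, that controls cost under an independent prior. Section 7.4 combines it with a reward learner. It rests on the following consequence of independence.

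**Lemma 1.** Let $v=(v_h(s))$ satisfy $v_1(s_1)>c_0$. There is a pair $z=(s,a)$, called a *witness* for $v$, such that every $\rho\in\mathcal P_z$ satisfies $v_h(s)>c_h(z)+\rho v_{h+1}$ for some $h$.

*Proof.* Otherwise, choose for each $z$ a row with $v_h(s)\le c_h(z)+\rho v_{h+1}$ for all $h$. These rows form a kernel in $\mathcal P$. By backward induction its optimal cost is at least $v_1(s_1)>c_0$, contrary to Assumption 1. ∎

A witness can be found without data, although the step at which it helps is unknown. Safe-Cut keeps a pool $R$ of witnesses and learns only their rows.

**Parameters.** Set $n=SH$, $\iota=\log(2SH^2/\Delta)$, and

$$M=8nH^2,\qquad j^*=\Big\lceil1+5n\log\frac{36SH^4}{\Delta}\Big\rceil,\qquad \bar N=\Big\lceil\frac{256SH^4L}{\Delta^2}\Big\rceil.$$

Here $L=C\iota$, with $C$ large enough that $2j^*S\bar Ne^{-L}\le\Delta/(4H)$.

**The lower model.** For $z\in R$, record the first $\bar N$ transitions observed from $z$ after it joins the pool. Let $N_z$ be the number recorded so far, and call $z$ *frozen* when $N_z=\bar N$. With $\hat p_{z,j}$ the empirical row of the first $j$ samples, put

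$$\ell_z(s')=\max_{1\le j\le N_z}\Big[\big(\sqrt{\hat p_{z,j}(s')}-\sqrt{L/j}\big)^+\Big]^2,\qquad u_z=1-\sum_{s'}\ell_z(s'),\qquad b_z=Hu_z\mathbf 1\{N_z<\bar N\}.$$

We take $\ell_z=0$ when $N_z=0$. Give each state a dummy action $\perp$ with cost $H$, $\ell=0$ and $b=0$. Let $R^\perp$ be the pool together with these dummy pairs.

The *lower model* has the pairs $R^\perp$ and the sub-stochastic rows $\ell_z$. Missing mass ends the episode. Write $\underline V^\pi_h(s;g)$ for its value functions and $\underline V^\pi(g)=\underline V^\pi_1(s_1;g)$. Let $W_h(s)\in[0,H]$ be its optimal cost-to-go.

**Two polytopes.** For $t\in\{0,1\}$, let $Q_t\subset\mathbb R^n$ consist of all $v$ satisfying

$$v_h(s)-\ell_zv_{h+1}\le c_h(z)+tb_z,\qquad -v_h(s)\le M,\qquad -v_1(s_1)\le-c_0, \tag{1}$$

for all $h$ and all $z=(s,a)\in R^\perp$. Write $Q_0=\{v:Gv\le\gamma\}$ and define

$$F(\gamma')=\log\operatorname{vol}\{v:Gv\le\gamma'\}.$$

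The function $F$ is concave by the Brunn–Minkowski inequality. A supergradient at $\gamma$ has components $y_h(z)$, $x_h(s)$ and $\lambda$, corresponding to the three groups of constraints in (1).

> **Algorithm 1: Safe-Cut**
>
> Initialize $R=\emptyset$ and fix a default action $a_0$. In each episode $k$:
>
> 1. If $W_1(s_1)\le c_0+\Delta/4$, let $\pi_k$ be optimal in the lower model and go to Step 4.
> 2. Take a supergradient $(y,x,\lambda)$ of $F$ at $\gamma$. If $\sum_{h,z}y_h(z)b_z>1/4$, let $\pi_{k,h}(a\mid s)\propto y_h(s,a)$, choosing $\perp$ where all weights vanish, and go to Step 4.
> 3. (Cut.) Let $\bar v$ be the centroid of $Q_1$. Add a witness for $\bar v^+$ to $R$ and return to Step 1.
> 4. Execute $\pi_k$ with $a_0$ in place of $\perp$. Then update $N_z$ and $\ell_z$.
>
> If some $u_z$ becomes negative, or Step 3 is reached more than $j^*$ times in total, play $a_0$ from then on.

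The next theorem collects our upper bounds.

**Theorem 4.** Suppose Assumption 1 holds. In each case below, there is an algorithm that satisfies, for all $K$,

$$\mathfrak{BR}(K;r)=\tilde O\Big(\frac{H^{2.5}}{\Delta}\sqrt{S^2AK}\Big)\qquad\text{and}\qquad\mathfrak{BR}(K;c)\le B.$$

(a) For an independent prior, $B=O(S^3H^5\iota^2/\Delta)$.

(b) For a convex prior, $B=5H^2d\log(20H^3/\Delta)$.

(c) For any prior, $B=\tilde O(H^2SA/\Delta+H^2S^2A)$.

**Remark 2.** (i) Part (a) does not depend on $A$, even logarithmically. With Theorem 1, it shows that for fixed $S$ and $H$ the optimal worst-case violation over independent priors is $\tilde\Theta(1/\Delta)$, uniformly in $A$.

(ii) Part (b) replaces the factor $(H/\Delta)^2$ in the Safe PSRL bound by a logarithm. Theorem 2 matches it in $d$ and $\Delta$.

(iii) Part (c) adapts known arguments. We include it because it shows that Theorem 1 is tight in all four parameters, up to logarithms, when $A\le H$ and $\Delta\le1/S$.

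## 7. Regret Analysis

We first record the results that we use from the literature.

**Lemma 2** (Osband et al., 2013; see Lemmas 1 and 2 of Kalagarla et al., 2023). A posterior sample $\hat p_k$ has the same law as $p$. Suppose $\pi_k$ is determined by the history and $\hat p_k$. For $g\in\{r,c\}$,

$$\Big|\mathbb E\sum_{k=1}^K\big(V^{\pi_k}(g,p)-V^{\pi_k}(g,\hat p_k)\big)\Big|\le U(K):=CH^{1.5}S\sqrt{AK\log(2SAHK)}.$$

**Lemma 3** (Grünbaum, 1960). A closed half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Hence a closed convex subset that misses the centroid has at most a $1-1/e$ fraction.

We also use two elementary facts. First, by Chernoff's bound and $\mathrm{KL}\ge\mathsf D$, the mean $\hat\rho$ of $N$ Bernoulli$(\rho)$ samples satisfies

$$|\sqrt{\hat\rho}-\sqrt\rho|\le\sqrt{L/N} \tag{2}$$

with probability at least $1-2e^{-L}$. Second, counts are updated between episodes. So at the $j$-th visit to an unfrozen pair since its recording began,

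$$j\le\bar N+H,\qquad\text{and}\qquad N_z\ge j/2\ \text{ if } j>2H. \tag{3}$$

Call a routine **$B$-safe** if, run on its own, it satisfies

$$\mathfrak{BR}(K;c)\le B-K\Delta/4\qquad\text{for all }K\ge0.$$

Sections 7.2, 7.3 and A.3 give $B$-safe routines for the three parts of Theorem 4. Section 7.4 then proves that theorem.

### 7.1 Lower Bound Analysis

We prove Theorem 1. Each unknown action will be helpful at one time and equally harmful at another. Every choice of rows then admits a safe policy, but the learner must discover when to use each action.

**Construction.** Let $m=S-3$, $w=\lfloor H/5\rfloor$, $J=\min\{A-1,w\}$ and $\beta=\lfloor w/J\rfloor$. Then

$$H/9\le w\le H/5,\qquad w/2\le J\beta\le w,\qquad J\ge\min\{A,H\}/9.$$

Define $\phi_0,\dots,\phi_H$ as follows. The sequence equals $w$ up to step $w+1$ and falls with unit slope to $-w$ at step $3w+1$. It stays there until step $4w$, rises with unit slope to $0$ at step $5w$, and then remains $0$.

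Choose disjoint sets of steps $I_1,\dots,I_J$. Each contains $\beta$ steps from $\{2,\dots,w+1\}$ and $\beta$ steps from $\{3w+1,\dots,4w\}$. Put

$$\delta=\frac{12H\Delta}{wJ\beta}\le\frac{1944\Delta}{H}\le\frac1{10},\qquad \kappa=\frac{\delta w}{2H},\qquad\text{so that }\ \kappa J\beta=6\Delta.$$

The states are $s_1$, hubs $1,\dots,m$, and two absorbing states $s_+$ and $s_-$. The first transition leads to a uniformly random hub. At hub $i$, action $j\in\{1,\dots,J\}$ stays with probability $1-1/H$ and moves to $s_\pm$ with probability $(1\pm\delta\theta_{ij})/(2H)$. The $\theta_{ij}$ are independent uniform signs, so the prior is independent. The remaining actions are *neutral*: they have the same transitions with $\theta=0$.

All costs are $1/2$, with two exceptions. At a hub, action $j\in\{1,\dots,J\}$ costs $1$ at steps outside $I_j$. At the absorbing states,

$$c_h(s_\pm,\cdot)=\tfrac12\pm\tfrac12(\phi_{h-1}-\phi_h).$$

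Set $c_0=H/2-2\Delta$ and $\tau=H/2-\Delta$.

**Cost of a policy.** Moving to $s_\pm$ at step $h$ changes the remaining cost by $\pm\phi_h/2$. Under every policy, hub $i$ is occupied at step $h\ge2$ with probability $\sigma_h/m$, where $\sigma_h=(1-1/H)^{h-2}\in[1/e,1]$. Therefore

$$V^\pi(c,p)=\frac H2+\sum_{h\ge2}\sum_{i,j}\frac{\sigma_h}{m}\pi_h(j\mid i)\Big(\kappa\theta_{ij}\frac{\phi_h}{w}+\frac12\mathbf 1\{h\notin I_j\}\Big). \tag{4}$$

Consider the policy that plays $j$ at the steps $h\in I_j$ with $\theta_{ij}\phi_h<0$, and plays a neutral action at all other steps. Its cost is at most $H/2-6\Delta/e\le c_0$. So Assumption 1 holds.

**Information.** Let $K=\lfloor Hm/(216\delta^2\beta)\rfloor$. Since $H/\beta\ge5J$ and $\delta\le1/10$, we have $K\ge5mJ/(432\delta^2)$.

Let $N_{ij}$ count the plays of $j$ at hub $i$ in $K$ episodes. Let $T$ be the expected number of such plays at steps outside $I_j$, summed over $i$ and $j$. Then $\sum_{i,j}\mathbb EN_{ij}\le2J\beta K+T$. Define

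$$X_{ij}=\sum_{k\le K}\sum_{h\in I_j}\frac{\sigma_h}m\pi_{k,h}(j\mid i)\frac{\phi_h}w,\qquad\text{so that }\ |X_{ij}|\le\frac{\beta K}m.$$

Since $\kappa\le1/4$, equation (4) gives

$$\mathfrak{BR}(K;c)\ge K\Delta+\frac T4-\kappa\sum_{i,j}|\mathbb E[\theta_{ij}X_{ij}]|. \tag{5}$$

Let $t_{ij}$ be the total variation distance between the laws of the interaction given $\theta_{ij}=1$ and given $\theta_{ij}=-1$. Then $|\mathbb E[\theta_{ij}X_{ij}]|\le t_{ij}\beta K/m$.

One play of $(i,j)$ contributes divergence $\frac\delta H\log\frac{1+\delta}{1-\delta}\le3\delta^2/H$ in either direction. Apply the chain rule conditionally on the other signs, and average Pinsker's inequality over the two directions. This gives

$$t_{ij}^2\le\frac{3\delta^2}{2H}\,\mathbb EN_{ij}.$$

Using $t\le\frac1{12}+3t^2$ and $9\delta^2\beta K/(Hm)\le1/24$, we obtain

$$\kappa\sum_{i,j}|\mathbb E[\theta_{ij}X_{ij}]|\le\frac{K\Delta}2+\frac{9\delta^2\beta K}{Hm}\Big(6K\Delta+\frac{\kappa T}2\Big)\le\frac{3K\Delta}4+\frac{\kappa T}{48}.$$

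By (5), $\mathfrak{BR}(K;c)\ge K\Delta/4=\Omega(H^2mJ/\Delta)$. This proves Theorem 1. ∎

### 7.2 Constraint Violation Analysis for Independent Priors

Fix any $p\in\mathcal P$. Let $\mathcal G_k$ be the event that (2) holds for all estimates $\hat p_{z,j}(s')$ formed before episode $k$.

Conditionally on the history at the time a pair joins the pool, its later samples are i.i.d. A union bound over the at most $j^*$ positions in the pool gives $\mathbb P(\mathcal G_k^c)\le\Delta/(4H)$.

On $\mathcal G_k$ we have $\sqrt{p_z}-2\sqrt{L/N_z}\le\sqrt{\ell_z}\le\sqrt{p_z}$ entrywise. By Cauchy–Schwarz,

$$\ell_z\le p_z,\qquad 0\le u_z\le4\sqrt{SL/N_z}. \tag{6}$$

In particular, frozen pairs have $u_z\le\Delta/(4H^2)$.

The next lemma shows that Steps 2 and 3 are well defined.

**Lemma 4.** Whenever Step 2 is reached, $Q_0$ contains a cube of side $\alpha=\Delta/(4H)$.

*Proof.* Take any $v$ with $(H-h)\alpha\le W_h(s)-v_h(s)\le(H-h+1)\alpha$ for all $h,s$. For $z=(s,a)\in R^\perp$, sub-stochasticity gives

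$$c_h(z)+\ell_zv_{h+1}\ge c_h(z)+\ell_zW_{h+1}-(H-h)\alpha\ge v_h(s).$$

Also $v\ge-\Delta/4\ge-M$ and $v_1(s_1)\ge W_1(s_1)-\Delta/4>c_0$. ∎

We next bound the number of cuts.

**Lemma 5.** On $\mathcal G_k$, Step 3 is reached at most $j^*$ times in the first $k$ episodes.

*Proof.* We first show that $Q_1$ only shrinks over time. The dummy actions force $v\le H$. For an unfrozen $z\in R$, the constraint in $Q_1$ reads

$$v_h(s)\le c_h(z)+H-\sum_{s'}\ell_z(s')\big(H-v_{h+1}(s')\big).$$

It tightens as $\ell_z$ grows. Freezing $z$ tightens it further, and enlarging the pool adds constraints.

Now consider a cut with centroid $\bar v$ and witness $z=(s,a)$. The witness exists because $\bar v$ is interior to $Q_1$, so that $\bar v_1(s_1)>c_0$. For the true row there is an $h$ with

$$\bar v_h^+(s)>c_h(z)+p_z\bar v^+_{h+1}\ge0.$$

Hence $\bar v_h(s)>c_h(z)+\ell\bar v_{h+1}$ for every vector $\ell$ with $0\le\ell\le p_z$.

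Let $Q_0'$ and $Q_1'$ be the polytopes the next time Step 3 is reached. By (6), $\bar v\notin Q_0'$. Also $Q_0'\subseteq Q_1'\subseteq Q_1$. Lemma 3 gives $\operatorname{vol}Q_0'\le(1-1/e)\operatorname{vol}Q_1$.

At that time the test in Step 2 has just failed. The supergradient inequality therefore gives $\operatorname{vol}Q_1'\le e^{1/4}\operatorname{vol}Q_0'$. Together,

$$\operatorname{vol}Q_1'\le e^{1/4}(1-1/e)\operatorname{vol}Q_1\le e^{-1/5}\operatorname{vol}Q_1.$$

By Lemma 4, a $j$-th visit to Step 3 requires $\alpha^n\le e^{-(j-1)/5}(M+H)^n$. Since $(M+H)/\alpha\le36SH^4/\Delta$, this forces $j\le j^*$. ∎

When no cut is made, the excess cost of the chosen policy is controlled by the uncertainty of the pairs it visits.

**Lemma 6.** A policy $\pi$ chosen in Step 2 satisfies $\underline V^\pi(c)\le c_0+8n\,\underline V^\pi(b)$.

*Proof.* Write $\xi=(y,x,\lambda)$. The function $F$ is nondecreasing. Translating and scaling the polytope give $F(\gamma+Gv)=F(\gamma)$ for all $v$, and $F(t\gamma)=F(\gamma)+n\log t$ for all $t>0$. The supergradient inequality turns these three properties into

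$$\xi\ge0,\qquad G^\top\xi=0,\qquad \xi^\top\gamma=n.$$

These are the classical relations for the facet areas of a polytope. The second says that

$$\sum_ay_h(s,a)=\lambda\mathbf 1\{(h,s)=(1,s_1)\}+x_h(s)+\sum_zy_{h-1}(z)\ell_z(s),$$

where the last sum is absent for $h=1$. Thus $y$ is the occupancy measure of $\pi$ in the lower model when mass $\lambda$ starts at $(1,s_1)$ and mass $x_h(s)$ starts at each $(h,s)$. For every $g$,

$$\sum_{h,z}y_h(z)g_h(z)=\lambda\underline V^\pi(g)+\sum_{h,s}x_h(s)\underline V_h^\pi(s;g). \tag{7}$$

Take $g=c$ and use $\xi^\top\gamma=n$. This yields

$$\lambda\big(\underline V^\pi(c)-c_0\big)+M\sum_{h,s}x_h(s)\le n.$$

Both terms are nonnegative, because $\underline V^\pi(c)\ge W_1(s_1)>c_0$. So each is at most $n$.

Now take $g=b$ in (7). Since $\underline V_h^\pi(s;b)\le H^2$, the test in Step 2 gives

$$\tfrac14<\lambda\underline V^\pi(b)+nH^2/M=\lambda\underline V^\pi(b)+\tfrac18.$$

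Hence $\underline V^\pi(c)-c_0\le n/\lambda\le8n\underline V^\pi(b)$. ∎

It remains to pass to the true model. On $\mathcal G_k$, the safeguard in Algorithm 1 has not been triggered, by (6) and Lemma 5.

We can realize the lower model by stopping the true episode. Stop when $\perp$ is drawn. Also stop after a transition $z\to s'$ with probability $1-\ell_z(s')/p_z(s')$. In the first case, the dummy cost $H$ covers the rest of the episode. The second case has probability $u_z$ and omits at most $H$ cost. Frozen pairs account for at most $H\cdot H\cdot\Delta/(4H^2)$ of the omitted cost. Therefore

$$V^{\pi_k}(c,p)\le\underline V^{\pi_k}(c)+\underline V^{\pi_k}(b)+\Delta/4.$$

Set $b=0$ outside the pool. The same coupling gives $\underline V^{\pi_k}(b)\le V^{\pi_k}(b,p)$. Whether $\pi_k$ comes from Step 1 or Step 2, we conclude that on $\mathcal G_k$,

$$V^{\pi_k}(c,p)\le c_0+\Delta/2+(8n+1)V^{\pi_k}(b,p). \tag{8}$$

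By (3) and (6), the sum of $b_z$ over all visits to one pair, in episodes where $\mathcal G_k$ holds, is at most

$$2H^2+\sum_{j\le2\bar N}4H\sqrt{2SL/j}\le2H^2+16H\sqrt{SL\bar N}=O(SH^3L/\Delta).$$

Sum (8) over $k$ and take expectations. The events $\mathcal G_k^c$ add at most $\Delta/4$ per episode. Thus Safe-Cut is $B$-safe with

$$B=(8n+1)\,j^*\cdot O(SH^3L/\Delta)=O(S^3H^5\iota^2/\Delta).$$

This guarantee holds for each $p\in\mathcal P$ separately.

### 7.3 Constraint Violation Analysis for Convex Priors

Here the routine plays a cost-minimizing policy $\pi_k$ for the posterior mean $\bar p_k$. Convexity gives $V^{\pi_k}(c,\bar p_k)\le c_0$.

Let $\mathbb E_k$ denote expectation given the history before episode $k$. Let $\mathcal I_k$ be the mutual information between $p$ and the next trajectory under this conditional law. We show that the error of the posterior mean is linear in $\mathcal I_k$.

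**Lemma 7.** $\mathbb E_kV^{\pi_k}(c,p)-V^{\pi_k}(c,\bar p_k)\le5H^2\mathcal I_k$.

*Proof.* Let $\bar V$ be the cost-to-go of $\pi_k$ under $\bar p_k$. Let $q_h$ be the law of the pair at step $h$ under $p$, and put $g_h(z)=(p_z-\bar p_{k,z})\bar V_{h+1}$. Telescoping the Bellman equations gives

$$V^{\pi_k}(c,p)-V^{\pi_k}(c,\bar p_k)=\sum_h\sum_zq_h(z)g_h(z).$$

Let $D_p$ be the squared Hellinger distance between the trajectory law under $p$ and its posterior average. Then $\mathbb E_kD_p\le\mathcal I_k$.

Fix $h$ and omit it from $q$ and $g$. The law of $(z_h,s_{h+1})$ under $p$ is $q\otimes p$. Write its posterior average as $\bar q\otimes\tilde p$, where $\bar q=\mathbb E_kq$. By data processing, both $\mathsf D(q,\bar q)$ and $\mathsf D(q\otimes p,\bar q\otimes\tilde p)$ are at most $D_p$. The triangle inequality for $\sqrt{\mathsf D}$, applied through $q\otimes p$, gives

$$\sum_z\bar q(z)\mathsf D(p_z,\tilde p_z)=\mathsf D(\bar q\otimes p,\bar q\otimes\tilde p)\le4D_p.$$

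The mean minimizes squared error, so

$$\mathbb E_kg(z)^2\le\mathbb E_k\big((p_z-\tilde p_z)\bar V_{h+1}\big)^2\le H^2\,\mathbb E_k\mathsf D(p_z,\tilde p_z).$$

Hence $\mathbb E_k\sum_z\bar qg^2\le4H^2\mathcal I_k$.

Finally, $\mathbb E_kg(z)=0$, so we may replace $q$ by $q-\bar q$. By Cauchy–Schwarz,

$$\begin{aligned}\mathbb E_k\sum_zqg&=\mathbb E_k\sum_z\Big[(\sqrt q-\sqrt{\bar q})^2+2\sqrt{\bar q}\,(\sqrt q-\sqrt{\bar q})\Big]g\\&\le H\mathcal I_k+2\sqrt{\mathcal I_k}\sqrt{4H^2\mathcal I_k}=5H\mathcal I_k.\end{aligned}$$

Summing over $h$ proves the lemma. ∎

Assume $d\ge1$, since otherwise the model is known. By the chain rule, $\sum_{k\le K}\mathbb E\mathcal I_k$ is the mutual information between $p$ and the whole history.

The transition counts for the $d$ unknown entries form a sufficient statistic. They take at most $\binom{KH+d}{d}\le(e(1+KH/d))^d$ values. Therefore

$$\mathfrak{BR}(K;c)\le5H^2d\log\big(e(1+KH/d)\big)-K\Delta.$$

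Apply $\log(ex)\le\log t+x/t$ with $x=1+KH/d$ and $t=7H^3/\Delta$. The right side is then at most $5H^2d\log(20H^3/\Delta)-K\Delta/4$. So the routine is $B$-safe with the value of $B$ in Theorem 4(b).

### 7.4 Reward Objective Regret Analysis

Consider the learner that samples a kernel from its posterior and plays an optimal policy of the sampled CMDP. That policy is feasible in the sampled model, and its sampled reward has mean $\mathbb EV^{\pi^*}(r,p)$. By Lemma 2, the learner's regret and violation over $t$ episodes are both at most $U(t)$. Set $U(0)=0$.

Interleave this learner with a $B$-safe routine, each using only its own data. Before the learner's $t$-th episode, run the routine until it has played $\lceil4U(t)/\Delta\rceil$ episodes in total. The schedule is deterministic, so both guarantees continue to apply.

Suppose the first $K$ episodes comprise $t$ episodes of the learner and $t'$ of the routine. Then $4U(t)/\Delta\le t'\le\lceil4U(K+1)/\Delta\rceil$. It follows that

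$$\mathfrak{BR}(K;c)\le U(t)+B-t'\Delta/4\le B,\qquad \mathfrak{BR}(K;r)\le U(K)+H\lceil4U(K+1)/\Delta\rceil.$$

This proves Theorem 4. ∎

## 8. Conclusions

The violation incurred for not knowing a safe policy depends on the geometry of the prior's support. Under independence, it can be of order $H^2S\min\{A,H\}/\Delta$, but it stays bounded as actions are added. Under convexity, it is logarithmic in $1/\Delta$. Safe PSRL gains from neither property in the worst case.

Some gaps remain. For $A\ge H$, Theorems 1 and 4(a) differ by a factor $\tilde O(S^2H^2)$. Theorem 2 lets $A$ grow as $\Delta$ shrinks, and it does not address the factor $H^2$ in Theorem 4(b). We make no claim about the running time of Safe-Cut. We also do not know whether a prior that is both independent and convex admits both improvements at once.

## A. Proofs

### A.1 Proof of Theorem 2

We use one row twice in an episode to make the cost a squared estimation error.

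The actions are the points $x\in\{0,1/J,\dots,1\}$, where $J=\lceil\Delta^{-1/2}\rceil$. Besides $s_1$ and an absorbing sink, there are $m$ copies of three states: a root, a delay state and a loop state. The transitions are as follows.

- From $s_1$, the process moves to a uniformly random root.
- At a root, action $x$ leads to its loop state with probability $1/3$, to its delay state with probability $2(1-x)/3$, and otherwise to the sink.
- A delay state leads to its loop state.
- At loop state $i$, action $0$ stays with probability $\theta_i$ and otherwise leads to the sink. All other actions lead to the sink.

The $\theta_i$ are independent and uniform on $[0,1]$.

Action $x$ at a root costs $\frac12+\frac{(2-x)^2}{12}$. At a loop state, action $0$ costs $0$ at step 4 and $3/4$ at step 5, and the other actions always cost $1$. All remaining costs are $1/2$.

Measure costs relative to $1/2$ per step. Playing action $0$ from a loop state at steps 3, 4 and 5 has cost-to-go $(\theta_i^2-2\theta_i)/4$, $(\theta_i-2)/4$ and $1/4$, respectively. Each is below $1/2$, so action $0$ is optimal there. The least total cost given action $x$ at root $i$ is therefore

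$$\frac52+\frac{(2-x)^2+(\theta_i^2-2\theta_i)+2(1-x)(\theta_i-2)}{12}=\frac52+\frac{(x-\theta_i)^2}{12}.$$

Choosing the grid point nearest to $\theta_i$ verifies Assumption 1 with $c_0=5/2+\Delta$ and $\tau=5/2+2\Delta$.

After $k$ episodes, copy $i$ has been entered $\nu\sim\mathrm{Bin}(k,1/m)$ times, independently of $\theta$. Each entry gives at most three Bernoulli$(\theta_i)$ samples. Revealing the other parameters and a full $3\nu$ samples can only help the learner.

Under a uniform prior, the Bayes squared error from $N$ samples is $1/(6(N+2))$. By Jensen's inequality,

$$\mathfrak{BR}(K;c)\ge\sum_{k=0}^{K-1}\frac1{72(3k/m+2)}-2K\Delta\ge\frac m{216}\log\Big(1+\frac{3K}{2m}\Big)-2K\Delta.$$

Taking $K=\lceil m/\Delta\rceil\le2m/\Delta$ completes the proof. ∎

### A.2 Proof of Theorem 3

Let $J=A-1$ and $\delta=8\Delta$. The first step costs nothing and leads to one of two absorbing states, with costs $0$ and $1$. Put $r=1-c$, $c_0=1/2$ and $\tau=1/2+\Delta$.

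Action $0$ reaches the costly state with probability $1/2$. Each action $j\in\{1,\dots,J\}$ is independently *good* with probability $1/J$. It reaches the costly state with probability $1/2-\delta$ if good, and $1/2+\delta$ otherwise. The prior is independent. It is also convex, since action $0$ has cost $c_0$ throughout the convex hull.

Maximizing $r-\lambda_kc$ is the same as minimizing $c$. So the first action $a_k$ differs from $0$ whenever the sampled model has a good action. By Lemma 2, $\mathbb P(a_k\ne0)\ge1-1/e$.

We bound the chance of playing a good action by the change of measure of Auer et al. (2002). Let $\mathbb P_j^1$ and $\mathbb P_j^0$ be the laws given that $j$ is good and not good, respectively. Let $N_j$ count the first-step plays of $j$ in $K$ episodes.

Each play contributes divergence at most $9\delta^2$, and $\mathbb P_j^0\le2\mathbb P$. For $k\le K$, Pinsker's inequality gives

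$$\mathbb P_j^1(a_k=j)\le2\mathbb P(a_k=j)+3\delta\sqrt{\mathbb EN_j}.$$

Take $K=\lfloor J/(48\delta)^2\rfloor\ge1$ and average over $j$. Then

$$\mathbb P(a_k\text{ is good})\le2/J+3\delta\sqrt{K/J}\le1/8.$$

Each of the first $K$ episodes has expected violation at least $\delta(1-1/e-1/4)-\Delta\ge2\Delta$. Hence $\mathfrak{BR}(K;c)\ge2K\Delta=\Omega(A/\Delta)$. ∎

### A.3 The Routine for Theorem 4(c)

We follow Azar et al. (2017), with the monotone bonus of Zhang et al. (2021). We give the argument because our costs depend on $h$.

Let $L=C_1\log(2SAH^2/\Delta)$, $\Lambda=C_2H^2L(S+1/\Delta)$ and $\bar N=\lceil64H\Lambda/\Delta\rceil$, for large absolute constants $C_1,C_2$. For every pair $z$, keep its first $\bar N$ samples. Let $N_z$ be their current number and $\hat p_z$ their empirical row. Define

$$\beta_z(v)=\max\Big\{3\sqrt{\operatorname{Var}_{\hat p_z}(v)L/N_z},\ 9HL/N_z\Big\},$$

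$$W_h(s)=\min_{a}\big(c_h(s,a)+\hat p_{s,a}W_{h+1}-\beta_{s,a}(W_{h+1})\big)^+.$$

An unvisited pair has value $0$ in this minimum. The routine plays the greedy policy $\pi_k$.

**Optimism.** Fix $p$ and let $V^*$ be its optimal cost-to-go. The empirical Bernstein inequality (Audibert et al., 2009) concerns $N$ i.i.d. variables in $[0,H]$ with empirical variance $\hat\sigma^2$. It bounds the deviation of their mean by $\sqrt{2\hat\sigma^2L/N}+3HL/N$, with probability at least $1-3e^{-L}$.

So, outside an event of probability $\Delta/(4H)$, all estimates satisfy (2) and

$$|(\hat p_z-p_z)V^*_{h+1}|\le\beta_z(V^*_{h+1}).$$

Consider an episode before which none of these bounds has failed.

The map $v\mapsto\hat p_zv-\beta_z(v)$ is nondecreasing on $[0,H]^S$. Indeed, where the first term of the maximum is the larger, $\sqrt{\operatorname{Var}_{\hat p_z}(v)}\ge3H\sqrt{L/N_z}$, and so $\partial\beta_z/\partial v(s')\le\hat p_z(s')$. Backward induction now gives $0\le W\le V^*$.

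**One-step error.** Put $f=V^*-W$ and $e=V^{\pi_k}-W$, so that $0\le f\le e\le H$. For the greedy pair $z$ at $(h,s)$,

$$e_h(s)\le p_ze_{h+1}+|(p_z-\hat p_z)f_{h+1}|+\beta_z(V^*_{h+1})+\beta_z(W_{h+1}).$$

By (2), we have $|\hat p_z-p_z|\le p_z/H+2HL/N_z$ and $\hat p_z\le2p_z+2L/N_z$ entrywise. Consequently,

$$|(p_z-\hat p_z)f_{h+1}|\le\frac{p_zf_{h+1}}H+\frac{2SH^2L}{N_z},\qquad \operatorname{Var}_{\hat p_z}(v)\le2\operatorname{Var}_{p_z}(v)+\frac{2SH^2L}{N_z}$$

for $v\in[0,H]^S$. Also $\operatorname{Var}_{p_z}(W_{h+1})\le2\operatorname{Var}_{p_z}(V^*_{h+1})+2Hp_zf_{h+1}$. The arithmetic–geometric mean inequality and $e_h\le H$ then give

$$e_h(s)\le\Big(1+\frac2H\Big)p_ze_{h+1}+\frac{\Delta}{128H^2}\operatorname{Var}_{p_z}(V^*_{h+1})+\min\{H,\Lambda/N_z\}.$$

**Summation.** Since $V_h^*(s)\le1+p_zV^*_{h+1}$, telescoping shows that

$$\mathbb E\sum_h\operatorname{Var}_{p_{z_h}}(V^*_{h+1})\le\mathbb E\sum_h\big[V_h^*(s_h)^2-(p_{z_h}V^*_{h+1})^2\big]\le2H^2,$$

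where the expectations are over the episode. Unrolling the recursion with $(1+2/H)^H<8$ yields

$$V^{\pi_k}(c,p)\le c_0+\frac\Delta8+8\,\mathbb E\sum_h\min\{H,\Lambda/N_{z_h}\}.$$

Frozen pairs contribute at most $\Delta/8$ per episode. By (3), unfrozen pairs contribute $O(SA\Lambda\log(\bar N+H))$ over all episodes. The failure event adds at most $\Delta/4$ per episode. The routine is therefore $B$-safe with $B=\tilde O(H^2SA/\Delta+H^2S^2A)$. ∎
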